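# Universality of noise-driven STDP in strongly connected networks of generic sigmoidal neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unstructured noise, combined with spike-timing-dependent plasticity (STDP), has been proposed to maintain memories in decaying synapses. Which weight dynamics can this mechanism produce? We study a recurrent rate network of identical neurons with white noise, no self-connections, linear weight decay, and one pair-based STDP window shared by all synapses. We prove that, for a generic sigmoidal activation function (in the sense of Baire category), the averaged dynamics are universal. By choosing the window alone, one can approximate every smooth learning rule that commutes with relabeling the neurons, on any compact set of strongly connected weight matrices and constant inputs. The rule may be arbitrarily nonlocal. In particular, one window stabilizes the Hopfield matrices of all but an exponentially small fraction of the sets of $p$ patterns, for odd $p\le N/4$. It also restores them after the synapses among any $N/20$ neurons are erased. This theorem does not bound the amplitude of the window. For every sigmoid, we show separately that noise and window amplitudes polynomial in $N$ suffice to create $2^{N(N-1)}$ stable weight matrices. The required windows are finely tuned, but no nonlinearity is needed in the synapses.

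## Introduction

Memories can outlast the synaptic changes that first encoded them. Many explanations rely on reactivating each memory from time to time (Acker et al., 2019; Fauth and van Rossum, 2019; Shaham et al., 2022). Wei and Koulakov (2014) suggested that reactivation is unnecessary. Noise circulating in a recurrent network acquires correlations that depend on the weights, and STDP can write these correlations back into the synapses. They called this process implicit rehearsal and asked which STDP windows support it.

Their analysis linearizes the neurons and follows one coefficient for each stored pattern. A suitable window makes these coefficients bistable. The resulting equation, however, does not involve the patterns. Rotating the patterns gives another equilibrium, so the calculation supplies no force that restores the content of a memory. It leaves open whether the nonlinear model can supply such a force.

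Later theories of STDP driven by internal noise also rest on linear or linearized neurons (Ocker et al., 2015; Ravid Tannenbaum and Burak, 2016; Ocker and Doiron, 2019). They express the drift of a synapse through pairs of paths from a common source, and they show that particular windows favor chains or assemblies. Susman et al. (2019) found that information in the antisymmetric part of the weights can survive ongoing synaptic fluctuations. Expansions for nonlinear networks contain many more connectivity motifs (Ocker et al., 2017). It is not evident that a window, which is a function of a single time lag, can control these motifs separately.

Here we determine the closure of the set of attainable learning rules for generic neurons on strongly connected networks. The only constraint is the symmetry among identical neurons. Stable storage, repair of erased synapses, and gradient descent on a global error all follow as special cases. Classical universality theorems approximate neural activity by adding neurons and choosing weights (Funahashi and Nakamura, 1993). Our theorem keeps the network fixed and approximates the motion of the weights. In this respect it is closer to results that realize arbitrary flows within a restricted class of equations (Tao, 2017).

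## Results

**The STDP window converts noise correlations into a flow of the weights.** Let $N\ge2$, and let $\mathcal W$ be the space of real $N\times N$ matrices with zero diagonal. The entry $W_{ij}$ is the synapse from neuron $j$ to neuron $i$. With time measured in units of the neuronal time constant, the input currents obey

$$du=\big(-u+WF(u)+x\big)\,dt+\sqrt2\,\sigma\,dB. \tag{1}$$

Here $F$ acts on each coordinate, $x\in\mathbb R^N$ is a constant input, and $B$ is a standard Brownian motion. Angular brackets denote averages in the stationary state of (1). For $i\ne j$ and $s>0$, put

$$C_{ij}(s)=\big\langle F(u_i(s))\,F(u_j(0))\big\rangle ,$$

and set $C_{ii}=0$. A *window* is a smooth real function $K$ with compact support in $(0,\infty)$. Thus we need only pairings in which the presynaptic neuron leads. In the usual limit of slow learning (Kempter et al., 1999), the weights follow

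$$\tau_0\frac{dW}{dt}=-W+\Phi_K(W,x),\qquad \Phi_K=\int_0^\infty K(s)\,C(s)\,ds. \tag{2}$$

This is the plasticity rule of Wei and Koulakov. We omit self-connections, allow an input, and use the exact stationary correlations in place of an expansion around one attractor.

A *sigmoid* is a smooth function with $F'>0$, $F(\pm\infty)=\pm1$, and all derivatives bounded. We give the set $\mathcal F$ of sigmoids the topology of uniform convergence of each derivative. It is a $G_\delta$ subset of a Fréchet space and hence a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset.

**For generic neurons, the window can produce any rule that respects the symmetry of the network.** Call a field $G:\mathcal W\times\mathbb R^N\to\mathcal W$ *equivariant* if

$$G(\pi W\pi^T,\pi x)=\pi\,G(W,x)\,\pi^T$$

for every permutation matrix $\pi$. Let $\mathcal W_{\rm sc}$ be the open set of matrices whose nonzero entries form a strongly connected directed graph.

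**Theorem 1.** *Fix $\sigma>0$. A generic sigmoid has the following property for every $N\ge2$. Let $G$ be smooth and equivariant, let $\mathcal K\subset\mathcal W_{\rm sc}\times\mathbb R^N$ be compact, and let $J\subset(0,\infty)$ be a nonempty open interval. For every integer $r\ge0$ and every $\delta>0$, there is a window $K$ supported in $J$ such that*

$$\|\Phi_K-G\|_{C^r(\mathcal K)}<\delta .$$

The theorem requires neither weak coupling nor weak noise. Equivariance is necessary, because every $\Phi_K$ is equivariant. Some connectivity assumption is also necessary, because synapses in one component of a disconnected network cannot respond to weights in another.

Taking $G=W+\tau_0\Gamma$ makes (2) approximate the rule $dW/dt=\Gamma(W,x)$. Suppose that tonic inputs distinguish the neurons, so that $x_1<\dots<x_N$ on $\mathcal K$. Then every smooth field agrees near $\mathcal K$ with an equivariant one, and no restriction on $\Gamma$ remains. An example is

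$$\Gamma=-\nabla_W\big(\langle F(u_1)\rangle-x_N\big)^2 .$$

In this rule all synapses descend the error between the rate of one neuron and a teaching signal delivered to another.

The proof uses small ripples in $F$. They create fluctuations that involve all $N$ neurons and decay at identifiable rates. A window can select one such rate. We compute the selected contributions, show that they generate all equivariant fields, and use the Baire theorem to pass to a generic fixed $F$.

**One window stores and repairs almost all sets of patterns.** Let the columns of $P\in\{\pm1\}^{N\times p}$ be the patterns, and let $W^P$ be the off-diagonal part of $PP^T/N$. Call $P$ *$D$-redundant* if it has rank $p$ after any $2D$ rows are deleted. Let $\mathcal B_P$ consist of the matrices obtained from $W^P$ by choosing $D$ neurons and giving the synapses among them arbitrary values in $[-1,1]$. Distances between weight matrices are measured in the largest entry.

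**Corollary 2.** *Let $\sigma$ and $F$ be as in Theorem 1, and let $x=0$. Fix $N$, $D$, and an odd $p$. For every sufficiently small $\delta>0$ there is a single window with the following property. For every $D$-redundant $P$, equation (2) has an exponentially stable equilibrium within $\delta$ of $W^P$, which attracts every matrix within $\delta$ of $\mathcal B_P$.*

*If $p\le N/4$ and $D=\lfloor N/20\rfloor$, a uniformly random $P$ is $D$-redundant with probability at least $1-2^{-N/6}$.*

The window is chosen before the patterns, so it contains no information about them. Stability holds in every direction of weight space, including asymmetric perturbations and rotations of the patterns. Erased synapses recover their values from the rest of the network. The idea that redundancy among synapses permits such repair was discussed by Hopfield (2008).

**Under strong noise, every sigmoid can make linear synapses multistable.** For rules that act on each synapse separately, we can remove the genericity assumption and bound the window.

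**Theorem 3.** *Let $F$ be any sigmoid and $Q$ an odd real polynomial of degree $d$. There is a constant $c=c(F,Q)$ such that, whenever $\sigma\ge cN^{3/2}$, some window $K$ satisfies*

$$\operatorname{supp}K\subset(0,c\log\sigma),\qquad \int|K|\le\sigma^c,$$

*and*

$$\big|\Phi_K(W,0)_{ij}-Q(W_{ij})\big|\le c\,N^{3(d+1)/2}/\sigma \tag{3}$$

*whenever $\max|W_{ij}|\le2$. The derivative of the error, as an operator in the largest-entry norm, obeys the same bound.*

*In particular, take $Q(w)=(3w-w^3)/2$ and $\sigma=20cN^6$. For each of the $2^{N(N-1)}$ matrices with off-diagonal entries $\pm1$, the cube of radius $1/4$ around it is invariant under (2) and is attracted to one exponentially stable equilibrium.*

**The stored states survive fluctuations of the learning signal.** The unaveraged form of (2), with $x=0$, couples (1) to

$$\tau_0\frac{dW}{dt}=-W+Y(t),\qquad Y_{ij}(t)=F(u_i(t))\int K(s)F(u_j(t-s))\,ds. \tag{4}$$

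Its integral form differs from that of (2) by

$$\eta(t)=\frac1{\tau_0}\int_0^te^{-(t-t')/\tau_0}\big[Y(t')-\Phi_K(W(t'),0)\big]\,dt'.$$

**Proposition 4.** *Fix $N,F,\sigma,K$, the initial data, and $\varepsilon>0$. There is $c>0$ such that, for all large $\tau_0$, with probability at least $1-e^{-c\tau_0}$, every entry of $\eta(t)$ has absolute value at most $\varepsilon$ for all $t\le e^{c\tau_0}$.*

Consequently, weights started at an equilibrium of Corollary 2 or Theorem 3 remain near it for a time exponential in the synaptic lifetime $\tau_0$.

At strong noise this maintenance is implicit. If $\max|W_{ij}|\le2$ and $\sigma\ge4N^{3/2}$, then for any pattern $P^a$ and any $\alpha>0$ the stationary activity satisfies

$$\Pr\Big(\Big|\sum_iP^a_i\operatorname{sign}u_i\Big|\ge\alpha N\Big)\le3e^{-\alpha^2N/4}. \tag{5}$$

The activity therefore resembles a given pattern for only an exponentially small fraction of the time.

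## Discussion

The rule (4) is local, bilinear in the firing rates, and identical at all synapses. Theorem 1 shows that, with generic neurons and strong connectivity, these properties impose only permutation symmetry on the rules that can be approximated. The correlation function of a single pair of neurons depends on the whole network richly enough that a linear filter can compute the required update from it.

This is compatible with the accuracy of linear descriptions of large random networks (Clark, 2026). Our windows cancel the dominant correlations and amplify small nonlinear terms. They must be tuned to $F$ and $\sigma$, and we make no claim that measured STDP windows have this form. Large windows also require slow learning, since the constant in Proposition 4 depends on $K$ and $N$. A general limitation on noise-driven STDP in this model must therefore use quantitative assumptions, such as bounds on amplitude, precision, or averaging time.

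Genericity is a real restriction. An exactly odd sigmoid, such as $\tanh$, has an additional symmetry under changing the sign of a neuron, so it does not satisfy Theorem 1 as stated. Arbitrarily small perturbations of it do. Theorem 3 covers odd sigmoids, but only for strong noise and rules that act entrywise. We do not know whether $\tanh$ is universal for its larger symmetry group, or whether Corollary 2 holds with windows of polynomial amplitude.

**Conclusion**

In strongly connected networks of generic sigmoidal neurons, white noise and one pair-based STDP window can approximate any smooth equivariant learning rule on compact sets. With a suitable window, noise-induced rehearsal preserves the content of stored memories and repairs the synapses that carry them.

## Materials and methods

**Regularity of the correlations.** Rescaling $u$ by $\sigma$ replaces $F$ by $F(\sigma\,\cdot)$ and $(W,x)$ by $(W,x)/\sigma$. We may therefore take $\sigma=1$. The generator of (1) is

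$$L=L_0+b\cdot\nabla,\qquad L_0=\Delta-u\cdot\nabla,\qquad b(u)=WF(u)+x .$$

Let $\gamma$ be the standard Gaussian measure, let $\mathcal H=L^2(\gamma)$, and put $\|b\|=\sup_u|b(u)|$. The operator $L_0$ is self-adjoint on $\mathcal H$, with eigenvalue $-n$ on the Hermite polynomials of total degree $n$.

**Lemma 5.** *The operator $e^{sL}$ on $\mathcal H$ is holomorphic in $(s,b)$ for $\operatorname{Re}s>0$ and bounded complex $b$. It is uniformly bounded for $0\le s\le1$ and bounded $\|b\|$. For real $b$, the stationary law has a density $\rho\in\mathcal H$ that depends analytically on $b$. For small complex $b$ and $0\le s\le1$,*

$$\rho=1+O(\|b\|),\qquad e^{sL}=e^{sL_0}+\int_0^se^{(s-t)L_0}\,b\cdot\nabla e^{tL_0}\,dt+O(\|b\|^2). \tag{6}$$

*The integral is $O(\|b\|)$, and the constants do not depend on $N$.*

*Proof.* The Hermite expansion gives $\|\nabla e^{sL_0}\|\le(\operatorname{Re}s)^{-1/2}$. Hence the $n$th term of the Duhamel series for $e^{sL}$ has norm at most

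$$\big(|s|\,\|b\|\sqrt{\pi/\operatorname{Re}s}\,\big)^n\big/\,\Gamma(1+n/2).$$

This proves the claims about $e^{sL}$.

For the density we use a standard argument (compare Shigekawa, 1987). Define $\mathcal T_bg$ as the mean-zero solution of

$$\int\nabla(\mathcal T_bg)\cdot\nabla h\,d\gamma=\int g\,b\cdot\nabla h\,d\gamma\quad\text{for all test functions }h .$$

The operator $\mathcal T_b$ is linear in $b$. It has norm at most $\|b\|$ by the Poincaré inequality, and it is compact because the Gaussian Sobolev space embeds compactly in $\mathcal H$.

If $g-\mathcal T_bg$ is constant, then $g\gamma$ is an invariant signed measure. The transition probabilities are equivalent to Lebesgue measure, so such a measure has one sign. Thus $g=\mathcal T_bg$ forces $g=0$. The Fredholm alternative gives $\rho=(I-\mathcal T_b)^{-1}1$, which proves the remaining claims. ∎

It follows that, for $0\le s\le 1$,

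$$\langle h_2\,e^{sL}h_1\rangle=\int\rho\,h_2\,e^{sL}h_1\,d\gamma$$

is smooth in $(W,x)$. On compact sets, each derivative is $O(\|h_2\|_\infty\|h_1\|_{\mathcal H})$. These bounds are uniform under small uniform changes of $F$, and the derivatives depend continuously on $F$. We use these facts for all remainders below.

**Generic sigmoids inherit the rules available to their neighbors.** Let $\mathcal X$ be the space of smooth fields $\mathcal W\times\mathbb R^N\to\mathcal W$, with locally uniform convergence of all derivatives. It is a separable Fréchet space, and we fix a compatible metric. Diagonal entries of matrix expressions are always discarded. A complex field is said to lie in a subspace when its real and imaginary parts do.

Let $V(F)\subset\mathcal X$ be the closed span of the fields $C(s)$, $s>0$. A continuous linear functional that annihilates $\Phi_K$ for all windows supported in $J$ annihilates $C(s)$ for $s\in J$. By analyticity it annihilates $C(s)$ for every $s>0$. The Hahn–Banach theorem shows that these $\Phi_K$ are dense in $V(F)$.

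For fixed $G$, the function $F\mapsto\operatorname{dist}(G,V(F))$ is an infimum of continuous functions and so is upper semicontinuous. On a Baire space, the continuity points of such a function form a dense $G_\delta$ set (see Fort, 1951). Intersect these sets over a countable dense family of fields $G$ and over $N$, and call the result $\mathcal F_0$. Since the distance is Lipschitz in $G$, it is continuous at each $F\in\mathcal F_0$ for every $G$. This gives the following criterion.

**Lemma 6.** *Let $F\in\mathcal F_0$. Suppose that for every $R$ there are sigmoids $F_k$ converging uniformly to $F$ together with their first $R$ derivatives, and fields $G_k\in V(F_k)$ converging to $G$. Then $G\in V(F)$.*

We prove Theorem 1 for all $F\in\mathcal F_0$. Define

$$\operatorname{Sym}G(W,x)=\sum_\pi\pi^TG(\pi W\pi^T,\pi x)\,\pi .$$

For $h\in\mathcal H$, let

$$\mathcal N_h=\big\{G:\ \operatorname{Sym}\big[\langle h\rangle G\big]\in V(F)\text{ for all }F\in\mathcal F_0\big\},\qquad \mathcal M=\bigcap_h\mathcal N_h .$$

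Here $\langle h\rangle$ is regarded as a function of $(W,x)$. These sets are closed subspaces. To prove that $G\in\mathcal M$, it suffices to check a family of functions $h$ with dense span in $\mathcal H$.

**A window can isolate fluctuations involving all neurons.** Take a finite set of labels $E=E_1\sqcup\dots\sqcup E_N$, and write $a(e)=a$ for $e\in E_a$. Assign real frequencies $\omega_e$ with $\sum_{e\in E_a}\omega_e=0$ for each $a$. For $U\subset E$, put $U_a=U\cap E_a$ and define $q_U\in\mathbb R^N$ by

$$(q_U)_a=\sum_{e\in U_a}\omega_e .$$

Fix $S\subset E$ with $\emptyset\ne S_a\ne E_a$ for all $a$. Write $U\sim S$ if each $U_a$ is either $S_a$ or $E_a\setminus S_a$.

For an ordering $e_1,\dots,e_n$ of $E$, put $a_l=a(e_l)$, $U^l=\{e_1,\dots,e_l\}$, and $y_l=q_{U^l}$. At most one $U^l$ is equivalent to $S$. Summing over the orderings for which there is one, define

$$R_S(W)=\sum\mathbf e_{a_1}\mathbf e_{a_n}^T\;\frac{\prod_{l=2}^{n-1}(y_{l-1}^TW)_{a_l}}{\prod_{1\le l<n,\ U^l\not\sim S}\big(|y_l|^2-|q_S|^2\big)}, \tag{7}$$

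where the $\mathbf e_a$ are the coordinate vectors.

**Lemma 7.** *If its denominators are nonzero, then $R_S\in\mathcal M$.*

*Proof.* By continuity, we may assume that the frequencies are algebraically independent over $\mathbb Q$ after one is omitted from each $E_a$.

*Step 1: the perturbation.* Choose a large $\kappa$. Give a label $e\in S_a$ the cost $\kappa_e=\kappa/|S_a|$, and give a label $e\in E_a\setminus S_a$ the cost $\kappa_e=\kappa/|E_a\setminus S_a|$. For $F\in\mathcal F_0$, real $\chi_a\in C_c^\infty(\mathbb R)$, and phases $|z_e|=1$, set

$$F_k(v)=F(v)+\sum_{e,\pm}k^{1-\kappa_e}z_e^{\pm1}\chi_{a(e)}(v)\,e^{\pm\mathrm ik\omega_ev}.$$

Given $R$, we can choose $\kappa$ so that $F_k\to F$ with $R$ derivatives as $k\to\infty$. Then $F_k$ is a sigmoid for large $k$. Every term of the perturbation acts at every neuron.

*Step 2: a finite expansion.* An *amplitude* is a polynomial in $(W,x)$ whose coefficients are smooth functions of $u$ with all derivatives of polynomial growth. For an amplitude $h$, let $\phi=he^{\mathrm iky\cdot u}$. The generator for $F_k$ satisfies $k^{-2}L\phi=-|y|^2\phi+\mathcal R\phi$, where

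$$\begin{aligned}\mathcal R\phi={}&\sum_{e,\pm,m}k^{-\kappa_e}z_e^{\pm1}\chi_{a(e)}(u_m)\Big[\mathrm i(y^TW)_mh+k^{-1}(W^T\nabla h)_m\Big]e^{\mathrm ik(y\pm\omega_e\mathbf e_m)\cdot u}\\&+\big(k^{-1}h'+k^{-2}h''\big)e^{\mathrm iky\cdot u}.\end{aligned} \tag{8}$$

The amplitudes $h'$ and $h''$ do not depend on $k$. Duhamel's formula and stationarity give

$$e^{tL/k^2}\phi=e^{-|y|^2t}\phi+\int_0^te^{-|y|^2t'}e^{(t-t')L/k^2}\mathcal R\phi\,dt', \tag{9}$$

$$\langle\phi\rangle=|y|^{-2}\langle\mathcal R\phi\rangle\qquad(y\ne0). \tag{10}$$

We apply these identities to

$$C_{ij}(t/k^2)=\big\langle F_k(u_j)\,e^{tL/k^2}F_k(u_i)\big\rangle .$$

Expand $F_k(u_i)$, iterate (9), multiply by $F_k(u_j)$, and then iterate (10) until the wave vector is zero. Each use of $\mathcal R$ gains at least a factor $k^{-1}$. We stop any term whose power of $k$ has reached $k^{-2N\kappa}$. By Lemma 5, the stopped terms are $O(k^{-2N\kappa})$ in $\mathcal X$ for fixed $t$.

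What remains is a finite sum of terms $k^{-\nu}g(t)\langle h\rangle_{F_k}$, with $g$ and $h$ independent of $k$. Each term corresponds to a walk of wave vectors from $0$ to $0$, with jumps $\pm\omega_e\mathbf e_m$. The function $g$ is the convolution of the functions $e^{-|y|^2t}$ over the vectors visited during the use of (9).

Define the cost of a walk as the sum of $\kappa_e$ over its jumps. Then $\nu\ge\text{cost}-2$. Equality holds exactly when both factors $F_k$ contribute jumps and every use of (8) contributes the term $\mathrm i(y^TW)_mh$.

*Step 3: selection of a decay rate.* Put $\lambda=|q_S|^2$. The finitely many functions $t^le^{-\mu t}$ that occur in the functions $g$ are linearly independent. A fixed real combination of evaluations at positive times therefore extracts the coefficient of $t^0e^{-\lambda t}$ from each $g$. Applied to $C(t/k^2)$, this combination gives an element of $V(F_k)$. Only walks that visit a vector with $|y|^2=\lambda$ contribute to it.

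Such a vector is a signed permutation of $q_S$. Indeed, its coordinates are integer linear forms in $\omega$, and algebraic independence makes $\sum_my_m^2=\sum_a(q_S)_a^2$ an identity of quadratic forms. Each $y_m$ thus vanishes whenever $q_S=0$, so $y=Oq_S$ for an orthogonal matrix $O$. Evaluating at integer frequencies with $q_S=\mathbf e_a$ shows that $O$ has integer entries.

Next, $\sum_en_e\omega_e=(q_S)_a$ with integers $n_e$ requires $(n_e)=1_{S_a}+\sum_mj_m1_{E_m}$ with integers $j_m$. In that case

$$\sum_e\kappa_e|n_e|=\kappa\Big(|1+j_a|+|j_a|+2\sum_{m\ne a}|j_m|\Big)\ge\kappa .$$

Equality holds only for $1_{S_a}$ and $-1_{E_a\setminus S_a}$. Reaching $y$ therefore costs at least $N\kappa$, and so does returning to $0$.

*Step 4: the leading term.* Multiply the selected element of $V(F_k)$ by $k^{2N\kappa-2}$. It converges in $\mathcal X$ to the sum of the terms with cost $2N\kappa$ and $\nu=2N\kappa-2$. This limit does not depend on $\kappa$, so it lies in $V(F)$ by Lemma 6.

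Each surviving walk visits the sphere $|y|^2=\lambda$ exactly once. The extracted coefficient is the product of $(|y|^2-\lambda)^{-1}$ over its other intermediate vectors. Its last jump must come from $F_k(u_j)$, because a jump to zero through (8) has leading factor $y_mW_{mm}=0$.

The limit is a Laurent polynomial in the phases, so its coefficient of $\prod_ez_e$ also lies in $V(F)$. Since $\sum_e\kappa_e=2N\kappa$, the walks in this coefficient use each $+\omega_e$ exactly once. By the equality case in Step 3, all labels of $E_a$ act at one neuron, these neurons are distinct, and some initial segment is equivalent to $S$. Conversely, every such walk occurs. The coefficient is therefore

$$\mathrm i^{\,n-2}\operatorname{Sym}\Big[\Big\langle\prod_a\chi_a(u_a)^{|E_a|}\Big\rangle R_S\Big].$$

The products inside the average approximate the indicator of any bounded box in $\mathcal H$. Their span is dense, so $R_S\in\mathcal M$. ∎

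**The isolated terms generate polynomial rules.** For a field that depends only on $W$, write

$$G^\sharp(W)=G(W)+G(-W)^T .$$

**Lemma 8.** *For each $W_0\in\mathcal W_{\rm sc}$ there are polynomial fields $G_1,\dots,G_{N(N-1)}$ whose values at $W_0$ form a basis of $\mathcal W$, and such that $(\varphi G_\nu)^\sharp\in\mathcal M$ for every scalar polynomial $\varphi(W)$.*

*Proof. Step 1: factorization.* Divide $E$ into blocks $B_0,\dots,B_N$. Each block contains at least one label of every neuron, and $B_0$ and $B_N$ contain exactly one. For $1\le l\le N$, put $S^l=B_0\cup\dots\cup B_{l-1}$ and $q^l=q_{S^l}$.

List the labels of each neuron block by block. The proper partial sums of their frequencies are free coordinates, and they include all the $q^l_a$. Let $\Sigma$ be the connected analytic manifold on which $|q^1|=\dots=|q^N|=1$.

We claim that $|q_U|\equiv1$ on $\Sigma$ only if $U\sim S^l$ for some $l$. The coordinate $(q_U)_a$ is a combination of partial sums, with coefficient $\pm1$ where membership in $U$ changes along the list and $0$ elsewhere. Boundedness excludes every partial sum except the $q^l_a$. Hence $q_U=\sum_l\Lambda_lq^l$, where the $\Lambda_l$ are diagonal with entries in $\{0,\pm1\}$. Averaging over the sign changes $q^l\to\pm q^l$ gives $\sum_l|\Lambda_lq^l|^2\equiv1$. Thus one $\Lambda_l^2$ is the identity and the others vanish, which proves the claim.

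On a dense subset of $\Sigma$, no other $q_U$ has norm one. Multiply $R_{S^1}$ by $\prod_{l=2}^N(|q^l|^2-|q^1|^2)$ and let the frequencies approach a point of this subset. The orderings that survive have an initial segment equivalent to each $S^l$.

The sets $S^l_a$ and $E_a\setminus S^{l'}_a$ are never nested. For a given neuron, the segments therefore use complements either for all $l$ or for none. The segments for $l=1$ and $l=2$ are nested, so this choice is the same for all neurons. Hence the surviving orderings run through the blocks either forward or backward.

The forward orderings sum to

$$G=A(q^1)\,A(q^N)^T\prod_{l=1}^{N-1}T_{B_l}, \tag{11}$$

where

$$A(q)=\sum\mathbf e_{a_1}\prod_{j=1}^{N-1}\frac{(y_j^TW)_{a_{j+1}}}{|y_j|^2-|q|^2},\qquad T_B=\sum\frac{\prod_{j=1}^{|B|}(y_{j-1}^TW)_{a_j}}{\prod_{j=1}^{|B|-1}\big(|y_j|^2-|q|^2\big)} .$$

The sum for $A$ runs over orderings of the neurons, with $y_j=\sum_{m\le j}q_{a_m}\mathbf e_{a_m}$. The sum for $T_B$ runs over orderings of a block that leads from $y_0=q$ to $y_{|B|}=q'$, where $|q'|=|q|$.

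Since $W_{aa}=0$, the factor $(y^TW)_a$ is unchanged by a jump in coordinate $a$. This is why the last block, read backward, gives $A(q^N)^T$. Reversing a whole ordering negates its wave vectors and exchanges its endpoints, so the backward orderings sum to $G(-W)^T$. We conclude that $G^\sharp\in\mathcal M$. By continuity, this holds whenever the denominators in (11) are nonzero.

*Step 2: multiplication by polynomials.* Assume that the $q^l$ are linearly independent and have no zero coordinates. Add to a middle block $B$ a label of neuron $a$ with small frequency $\epsilon$, and subtract $\epsilon$ from another label of that neuron in $B$. Call the new block $B_\epsilon$. A denominator tends to zero only when the new label comes first or last. These denominators are $2q_a\epsilon+\epsilon^2$ and $-2q'_a\epsilon+\epsilon^2$. Therefore

$$\lim_{\epsilon\to0}2\epsilon\,T_{B_\epsilon}=\Big[\frac{(q^TW)_a}{q_a}-\frac{(q'^TW)_a}{q'_a}\Big]T_B . \tag{12}$$

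This is the algebra of the soft-photon theorem (Weinberg, 1965).

By induction on the number of factors, $(\varphi G)^\sharp\in\mathcal M$ for every product $\varphi$ of the linear forms in (12). For fixed $a$, the $N-1$ vectors $q^l/q^l_a-q^{l+1}/q^{l+1}_a$ are independent and have zero $a$th coordinate. The forms therefore span all $W_{ma}$ with $m\ne a$, and every polynomial $\varphi$ is allowed.

*Step 3: spanning.* Now let every block have one label per neuron, and set $W=W_0$. Starting from any neuron, strong connectivity lets us number the neurons so that each $n\ge2$ has $W_{mn}\ne0$ for some $m<n$.

First we show that the vectors $A(q)$ span $\mathbb R^N$. Given $w\ne0$, start the numbering at a neuron with $w_1\ne0$. Let $A_n$ be the sum defining $A$ for the first $n$ neurons, so that $A_1=\mathbf e_1$. Only orderings that end in $n$ are singular as $q_n\to0$, which gives

$$\lim_{q_n\to0}q_n^2A_n=-\Big(\sum_{m<n}q_mW_{mn}\Big)A_{n-1}.$$

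By induction, $w^TA_N\not\equiv0$.

Next we show that $T_B\not\equiv0$. For $n\ge2$, let $T_n$ be the sum for a block that changes only the first $n$ coordinates. It is a quotient of analytic functions on the connected manifold

$$|q|=|q'|,\qquad q_m=q'_m\ \ (m>n),\qquad (q_1,\dots,q_n)\ne0 .$$

Direct calculation gives

$$T_2=\frac{(q_1'-q_1)W_{12}(q^TW)_1-(q_2'-q_2)W_{21}(q^TW)_2}{q_1'^2-q_1^2}.$$

At $q'_1=-q_1$ and $q'_2=q_2$, the numerator is $-2q_1W_{12}(q^TW)_1$. This is not identically zero, because $W_{12}\ne0$ and no column of $W$ vanishes. For $n>2$, let $q_n'=q_n+\epsilon$, rescaling $q_1',\dots,q_{n-1}'$ to preserve the norm. As in (12),

$$\lim_{\epsilon\to0}2\epsilon\,T_n=\frac{\sum_{m<n}(q_m-q_m')W_{mn}}{q_n}\,T_{n-1}.$$

Neither factor vanishes identically, so $T_N\not\equiv0$. Both $A$ and $T_N$ are homogeneous in the wave vectors, so these conclusions hold on unit spheres.

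Finally, suppose that $M\in\mathcal W$ is orthogonal to all the admissible values of (11). By analyticity, $A(q^1)^TMA(q^N)\equiv0$, and hence $M=0$. These values therefore contain a basis of $\mathcal W$. ∎

**Proof of Theorem 1.** It remains to remove the operation $\sharp$ and to introduce dependence on $x$.

Fix $W_0\in\mathcal W_{\rm sc}$. Choose a neighborhood $\mathcal O$ of $W_0$ on which the $G_\nu$ form a basis. The columns of $W_0$ are nonzero. After shrinking $\mathcal O$, we can therefore find a nonempty open set $\Theta\subset\mathbb R^N$ such that

$$\ell_a(W):=(\theta^TW)_a\ne0\qquad\text{for all }a,\ \theta\in\Theta,\ W\in\mathcal O .$$

Let $\mathcal D$ be the space of smooth fields $G(W)$ with compact support in $\mathcal O$. Polynomials are dense in $C^\infty$, so Lemma 8 gives $G^\sharp\in\mathcal M$ for all $G\in\mathcal D$.

Put $h_\theta=e^{\mathrm i\theta\cdot u}$. For $g\in\mathcal H$, the Fourier transform of $g\gamma$ is entire, so the functions $h_\theta$ with $\theta\in\Theta$ have dense span in $\mathcal H$. For $F\in\mathcal F_0$, real $\chi\in C_c^\infty(\mathbb R)$, and large $\kappa$, take

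$$F_k(v)=F(v)+2k^{1-\kappa}\chi(v)\cos kv,\qquad h_k=k^{\kappa+1}h_\theta\,e^{-\mathrm iku_a}.$$

Expand $\langle h_k\rangle_{F_k}$ by (8) and (10). The final jump to zero carries the factor $k^{-\kappa-1}$, because the diagonal of $W$ vanishes. Any additional step contributes at least another $k^{-1}$. Hence, locally uniformly with all derivatives,

$$\langle h_k\rangle_{F_k}\to\mathrm i\,\ell_a\langle\chi(u_a)h_\theta\rangle_F,\qquad k^{-1}\langle x\cdot\nabla h_k\rangle_{F_k}\to x_a\ell_a\langle\chi(u_a)h_\theta\rangle_F . \tag{13}$$

The second limit follows from the first, since $\nabla h_k=\mathrm i(\theta-k\mathbf e_a)h_k$. By continuity, we can replace each $F_k$ by a sufficiently close member of $\mathcal F_0$ without changing these limits.

Apply Lemma 6 to the first limit, and then let $\chi\to1$. This shows that $\ell_a\mathcal M\subset\mathcal N_{h_\theta}$. For $G\in\mathcal D$, the space $\mathcal N_{h_\theta}$ thus contains both $G^\sharp$ and

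$$\ell_a\,(G/\ell_a)^\sharp=G(W)-G(-W)^T .$$

It therefore contains $G$. This holds for every $\theta\in\Theta$, so $\mathcal D\subset\mathcal M$.

Suppose now that $\psi(x)\mathcal D\subset\mathcal M$ for a monomial $\psi$. For any sigmoid $\tilde F$, stationarity gives

$$\langle x\cdot\nabla h_k\rangle=-\langle L_0h_k\rangle-\sum_{m\ne j}W_{mj}\big\langle\tilde F(u_j)\,\partial_mh_k\big\rangle .$$

The space $\mathcal D$ is closed under multiplication by $W_{mj}$. Consequently,

$$\operatorname{Sym}\big[\langle x\cdot\nabla h_k\rangle\,\psi G\big]\in V(\tilde F)\qquad\text{for all }G\in\mathcal D,\ \tilde F\in\mathcal F_0 .$$

The second limit in (13) and Lemma 6 give $x_a\psi\,\ell_aG\in\mathcal N_{h_\theta}$. Replacing $G$ by $G/\ell_a$ and varying $\theta$ yields $x_a\psi\,\mathcal D\subset\mathcal M$.

By induction and a partition of unity, $\mathcal M$ contains $\psi(x)G(W)$ for every polynomial $\psi$ and every smooth $G$ with compact support in $\mathcal W_{\rm sc}$. Enlarge $\mathcal K$ to be invariant under permutations. Finite sums of these products approximate the target field in $C^r(\mathcal K)$. Taking $h=1$ shows that their images under $\operatorname{Sym}/N!$ lie in $V(F)$. These images also approximate the target, because it is equivariant. Since the fields $\Phi_K$ with $K$ supported in $J$ are dense in $V(F)$, the theorem follows. ∎

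**Proof of Corollary 2.** Each $\mathcal B_P$ is compact and star-shaped about $W^P$. Since $p$ is odd, the off-diagonal entries of $W^P$ are nonzero. A neuron outside the damaged set is reciprocally connected to all others, so $\mathcal B_P\subset\mathcal W_{\rm sc}$.

Suppose that $\mathcal B_P$ and $\mathcal B_{P'}$ meet. Then $PP^T$ and $P'P'^T$ agree on a set $I$ of $N-2D$ rows, including the diagonal entries, which all equal $p$. The identity $P_IP_I^T=P_I'P_I'^T$ gives $P'_I=P_IO$ for an orthogonal matrix $O$. Since $P_I$ has rank $p$, the identity $P_IP^T=P_I'P'^T$ gives $P^T=OP'^T$. Hence $W^P=W^{P'}$.

For small $\delta$, the closed $3\delta$-neighborhoods of the distinct sets $\mathcal B_P$ are thus disjoint and contained in $\mathcal W_{\rm sc}$. Choose a smooth field equal to $W^P$ on each of them. Averaging over permutations makes it equivariant without changing these values. Theorem 1 gives a window for which, on these neighborhoods, $\Phi_K$ is within $\delta$ of $W^P$ and has derivative of norm at most $1/2$.

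As long as the solution stays in such a neighborhood, variation of constants gives

$$W(t)=W^P+e^{-t/\tau_0}\big(W(0)-W^P\big)+\text{a term of size at most }\delta . \tag{14}$$

The sum of the first two terms stays within $\delta$ of $\mathcal B_P$, so the solution never leaves. It eventually remains in the ball of radius $2\delta$ about $W^P$. On this ball $\Phi_K$ is a contraction into the ball, and Gronwall's inequality gives exponential convergence to its fixed point.

A subspace of dimension $j$ contains at most $2^j$ sign vectors (Odlyzko, 1988). A given set of $N-2D$ rows of a random $P$ is therefore rank deficient with probability at most $2^{p-N+2D}\le2^{-0.65N}$. There are $\binom N{2D}\le2^{0.47N}$ such sets, and the union bound completes the proof. ∎

**Proof of Theorem 3.** By linearity it suffices to treat $Q(w)=w^d$ with $d$ odd. After rescaling, the activation is $f=F(\sigma\,\cdot)$ and $b=Wf/\sigma$. Allow complex weights with $|W_{ij}|\le3$, so that $\|b\|\le\beta:=3N^{3/2}/\sigma$. We take $\beta$ small. All constants below are independent of $N$ and $\sigma$.

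Let $\Pi_d$ be the orthogonal projection onto the Hermite polynomials of degree $d$, and put $Z=e^L$. The eigenvalue $e^{-d}$ of the self-adjoint operator $e^{L_0}$ is isolated. By (6) and the resolvent formula, $Z$ has a corresponding spectral projection $\Pi=\Pi_d+O(\beta)$. Moreover,

$$\Pi(e^de^{L_0}-1)\Pi=(\Pi-\Pi_d)(e^de^{L_0}-1)(\Pi-\Pi_d)=O(\beta^2).$$

Combining this with (6) gives

$$(e^dZ-1)\Pi=\Pi_d\,(b\cdot\nabla)\,\Pi_d+O(\beta^2). \tag{15}$$

Let $H_n$ be the orthonormal Hermite polynomials in one variable, and put

$$a_d=\int fH_d\,d\gamma,\qquad g_n=\int fH_nH_{n+1}\,d\gamma .$$

On a product $\prod_aH_{n_a}(u_a)$ of total degree $d$, the leading operator in (15) moves one unit of degree from neuron $m$ to neuron $a$ with coefficient $\sigma^{-1}W_{ma}\sqrt{n_m}\,g_{n_a}$. To move all $d$ units from $i$ to $j$ in $d$ steps, every step must go from $i$ to $j$. Thus

$$\int f(u_j)\big(\Pi_d\,b\cdot\nabla\,\Pi_d\big)^df(u_i)\,d\gamma=\sigma^{-d}a_d^2\sqrt{d!}\;g_0\cdots g_{d-1}\,W_{ij}^d. \tag{16}$$

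As $\sigma\to\infty$, $f$ tends to the sign function. For $m$ and $n$ of opposite parity, Green's identity gives

$$(n-m)\int_0^\infty H_mH_n\,d\gamma=(2\pi)^{-1/2}(H_mH_n'-H_m'H_n)(0)\ne0 .$$

Hence $a_d,g_0,\dots,g_{d-1}$ stay bounded away from zero for large $\sigma$.

We now realize $\Pi$ by a window. Choose three disjoint closed discs, centered on the real axis, whose interiors contain $[0,e^{-d-1}]$, $e^{-d}$, and $[e^{-d+1},1]$, respectively. A function holomorphic near a finite union of disjoint closed discs can be approximated there by polynomials, with error decreasing geometrically in the degree (Walsh, 1935). Apply this to the function that equals one near the middle disc and zero near the others. Contour integration gives a real polynomial $\psi$ of degree $O(\log\sigma)$ with

$$\psi(Z)=\Pi+O(\sigma^{-d-1}).$$

Since $\psi$ is bounded near zero, Cauchy's estimates bound the sum of its absolute coefficients by $\sigma^{O(1)}$.

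Write $(e^dz-1)^d\psi(z)=\sum_\nu c_\nu z^\nu$. Fix a nonzero window $K_0\ge0$ supported in $(0,1)$, and put

$$K(s)=\sigma^d\sum_\nu c_\nu K_0(s-\nu).$$

By (6), (15), and (16),

$$(\Phi_K)_{ij}=\Big(\int K_0(s)e^{-ds}ds\Big)a_d^2\sqrt{d!}\;g_0\cdots g_{d-1}\,W_{ij}^d+O(\sigma^d\beta^{d+1}).$$

Dividing $K$ by the coefficient of $W_{ij}^d$ proves (3). The error is holomorphic in $W$, so Cauchy's estimate bounds its derivative.

For the cubic $Q$, the chosen $\sigma$ makes both errors at most $1/20$. If $|w\mp1|\le1/4$, then $|Q(w)\mp1|\le13/128$ and $|Q'(w)|\le27/32$. Hence $\Phi_K$ is a contraction of each cube of radius $1/4$ into the concentric cube of radius $1/6$. Invariance and exponential convergence follow. ∎

To obtain (5), note that its hypotheses give $\|b\|\le1/2$, and hence $\|\rho\|_{\mathcal H}\le2$. Under $\gamma$ the signs are independent, so the event has probability at most $2e^{-\alpha^2N/2}$. The Cauchy–Schwarz inequality gives (5).

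**Proof of Proposition 4.** This is a standard averaging argument; see Robert and Vignoud (2021) for averaging in spiking models. The quantities $Y$, $W$, and $\tau_0\,dW/dt$ are bounded independently of $\tau_0$. Also $u=\zeta+O(1)$, where $\zeta$ is the Ornstein–Uhlenbeck process started at zero and driven by the same noise.

With frozen weights, the drift is $-u$ plus a bounded term. The process has the Lyapunov function $|u|$ and satisfies a minorization condition on balls, uniformly for bounded $W$. By Harris' theorem (Hairer and Mattingly, 2011), its law at time $t$ is within $C(1+|u(0)|)e^{-t/C}$ of stationarity in total variation.

Divide time into blocks of length $\ell\ge1$. Let $X_n$ be the average over block $n$ of one entry of $Y-\Phi_K(W,0)$. Freezing the weights at the start of the block changes the drift by $O(\ell/\tau_0)$. By the Girsanov formula and Pinsker's inequality, it changes the conditional law of the block by $O(\ell^{3/2}/\tau_0)$. Therefore

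$$\big|\mathbb E[X_n\mid\text{past}]\big|\le C\,\frac{1+|\zeta(n\ell)|}{\ell}+C\,\frac{\ell^{3/2}}{\tau_0}.$$

For fixed $t$, the corresponding entry of $\eta(t)$ equals $\sum_nw_nX_n+O(\ell/\tau_0)$. The weights $w_n\ge0$ are deterministic, with $\sum w_n\le1$ and $\sum w_n^2\le\ell/\tau_0$. By Azuma's inequality, the martingale part of this sum exceeds $\varepsilon/4$ in absolute value with probability at most $2e^{-c\tau_0/\ell}$.

The Gaussian sequence $\zeta(n\ell)$ has a covariance operator bounded uniformly in $\ell$. By Gaussian concentration, $\sum w_n|\zeta(n\ell)|\le C$ outside an event of probability $e^{-c\tau_0/\ell}$. Choose $\ell$ large and then $\tau_0$ large. Each entry of $\eta(t)$ is then at most $\varepsilon/2$ in absolute value, except with probability $e^{-c'\tau_0}$.

Since $\eta$ has Lipschitz constant $O(1/\tau_0)$, a union bound over the entries and over the integer times up to $e^{c'\tau_0/3}$ proves the proposition. ∎

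Adding $\eta$ to (14), with $\varepsilon=\delta/2$, shows that the unaveraged weights stay within $3\delta$ of $W^P$ throughout this time if they start at the equilibrium. The same argument with $\varepsilon=1/20$ keeps them in the cubes of Theorem 3.
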